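# A Short Proof of the Logarithmic Law for the Largest Entry of a Sample Correlation Matrix under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an infinite array whose columns are independent copies of a strictly stationary sequence with mean zero, variance one and exponentially decaying α-mixing coefficients. Let $L_n$ be the largest absolute off-diagonal entry of the sample correlation matrix of its upper left $n\times p_n$ corner. Suppose that $\log p_n/\log n\to\tau\in(0,\infty)$ and that the entries have a finite moment of some order $q\ge 6$ with $q>12\tau$. We give a short, self-contained proof that $\sqrt{n/\log p_n}\,L_n\to2\sigma$ almost surely, where $\sigma^2$ is the long-run variance of the entrywise product of two columns. This contains a theorem of Zhao and Zhang, who assumed $p_n\asymp n^\tau$ and a moment of order greater than $12+16\tau$. The proof consists of one Lindeberg replacement and one first-passage argument.

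**Keywords:** sample correlation matrices; logarithmic law; mixing sequence; Lindeberg method

**MSC:** 60F15

## 1. Introduction

A basic problem in high-dimensional statistics is to test whether $p$ variables are uncorrelated when $p$ grows with the sample size $n$. Let $\mathbf X_n=(X_{k,i})_{k\le n,\,i\le p}$ be the data matrix, and let $\bar X^{(i)}=n^{-1}\sum_{k=1}^nX_{k,i}$. Jiang [1] studied the test statistic

$$L_n=\max_{1\le i<j\le p_n}|\rho_{ij}|,\qquad 
\rho_{ij}=\frac{\sum_{k=1}^n(X_{k,i}-\bar X^{(i)})(X_{k,j}-\bar X^{(j)})}{\sqrt{\sum_{k=1}^n(X_{k,i}-\bar X^{(i)})^2}\sqrt{\sum_{k=1}^n(X_{k,j}-\bar X^{(j)})^2}},$$

and found its almost sure order.

**Theorem 1** ([1]). *Let $\{X_{k,i};k,i\ge1\}$ be nondegenerate i.i.d. random variables with finite moments of all orders below $30$. If $n/p_n$ has a limit in $(0,\infty)$, then $\sqrt{n/\log n}\,L_n\to2$ a.s.*

Li and Rosalsky [2] obtained this law under optimal moment conditions. Cai and Jiang [3] and Shao and Zhou [4] treated much larger dimensions. All of these works concern independent observations.

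To describe dependent observations, put $\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}$ for σ-fields $\mathcal A,\mathcal B$. The α-mixing coefficients of a sequence $\{Y_k\}$ are

$$\alpha(m)=\sup_{k\ge1}\alpha\big(\sigma(Y_j;j\le k),\,\sigma(Y_j;j\ge k+m)\big).$$

Zhao and Zhang studied the limit distribution of $L_n$ under α-mixing in [5], and established the following strong law in [6].

**Theorem 2** ([6], Theorem 3). *Suppose that the columns are i.i.d., and that the rows form a strictly stationary sequence with $\alpha(m)=O(e^{-m})$. Let $EX_{1,1}=0$, $EX_{1,1}^2=1$ and $0<c_1\le p_n/n^\tau\le c_2<\infty$, where $\tau>0$. If $E|X_{1,1}|^{12+16\tau+\varepsilon}<\infty$ for some $\varepsilon>0$, then*

$$\lim_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n=2\sigma\quad a.s.,\qquad\text{where }\ \sigma^2=\lim_{n\to\infty}\frac1nE\Big(\sum_{k=1}^nX_{k,1}X_{k,2}\Big)^2. \tag{1}$$

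The proof in [6] is the only one known to us. It uses truncation, large and small blocks, moment inequalities for mixing sums, Bradley's coupling, Sakhanenko's strong approximation and the Chen–Stein method. It also needs a separate uniform strong law for the sample means and variances.

The proof given here uses none of these tools. It rests on the fact that the sequences $\{X_{k,i}X_{k,j}\}_{k\ge1}$, $i<j$, although dependent, are uncorrelated with each other at every lag. Replacing all of them at once by Gaussian variables therefore gives *independent* coordinates, whose maximum is elementary. This yields the upper and the lower bound together, and the same proposition also controls the sample means and variances.

The individual techniques are known. Lindeberg's method for strongly mixing sequences, without blocks, is due to Rio [7]. Smoothing a maximum by a sum of exponentials comes from Chatterjee [8] and Chernozhukov, Chetverikov and Kato [9]. The closest Gaussian approximation is that of Chang, Chen and Wu [10], which gives Kolmogorov-type bounds for α-mixing vectors with exponential-type tails at a fixed sample size. We need much less precision and prove what we need directly. The first-passage argument is Ottaviani's, adapted to mixing sequences as in Bücher [11]. Our contribution is to combine these ideas into a short proof of (1).

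Section 2 states the result. Section 3 proves three elementary lemmas, and Section 4 contains the main argument. Section 5 gives two examples.

## 2. Main Result

As in [1,6], the matrices $\mathbf X_n$ are the upper left corners of one infinite array $\{X_{k,i};k,i\ge1\}$.

**Assumption 1.** *The sequence $\{X_{k,1};k\ge1\}$ is strictly stationary, $EX_{1,1}=0$, $EX_{1,1}^2=1$, and its mixing coefficients satisfy $\alpha(m)=O(e^{-cm})$ for some $c>0$.*

**Assumption 2.** *The columns $\{X_{k,i};k\ge1\}$, $i\ge1$, are independent and identically distributed.*

**Remark 1.** Mixing is required only of a single column. The mixing coefficients of a column are at most those of the sequence of rows, so the hypotheses of Theorem 2 imply both assumptions.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\log p_n/\log n\to\tau\in(0,\infty)$. Suppose that $E|X_{1,1}|^q<\infty$ for some $q\ge6$ with $q>12\tau$. Then (1) holds, and*

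$$\sigma^2=1+2\sum_{l=1}^\infty(EX_{1,1}X_{1+l,1})^2 .$$

**Corollary 1.** *Theorem 2 holds.*

Indeed, take $q=12+16\tau+\varepsilon$ in Theorem 3.

**Remark 2.** For $\tau=1$, the required moment order drops from above $28$ to above $12$. We do not claim that it is optimal.

## 3. Preliminaries

We write $\|x\|=\max_a|x_a|$ for $x\in\mathbb R^d$, and $\|U\|_s$ for the $L^s$ norm of a random variable. The three lemmas below are standard: Lemma 1 is a case of Davydov's inequality [12], Lemma 2 is in [13, Theorem 5.1], and Lemma 3 is a variant of the smoothing in [8,9]. We include their proofs for completeness.

**Lemma 1.** *Let $U$ be $\mathcal A$-measurable, let $V$ be $\mathcal B$-measurable, and put $\alpha=\alpha(\mathcal A,\mathcal B)$.*

*(i) If $0\le U,V\le1$, then $|\mathrm{Cov}(U,V)|\le\alpha$.*

*(ii) If $(s,t)=(3,3)$ or $(\infty,3/2)$, and $U\in L^s$, $V\in L^t$, then $|\mathrm{Cov}(U,V)|\le8\alpha^{1/3}\|U\|_s\|V\|_t$.*

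**Proof of Lemma 1.** For (i), write $U=\int_0^1I\{U>x\}\,dx$, and likewise for $V$.

For (ii), we may assume that $\alpha>0$ and $\|U\|_s=\|V\|_t=1$. Put $U'=UI\{|U|\le\alpha^{-1/s}\}$ and $V'=VI\{|V|\le\alpha^{-1/t}\}$. Rescaling (i) gives $|\mathrm{Cov}(U',V')|\le4\alpha^{1/3}$. By Markov's inequality, the events $\{U\ne U'\}$ and $\{V\ne V'\}$ each have probability at most $\alpha$. Hölder's inequality with exponents $s,t,3$ then bounds each of $|\mathrm{Cov}(U-U',V)|$ and $|\mathrm{Cov}(U',V-V')|$ by $2\alpha^{1/3}$. □

**Lemma 2.** *If the pairs of random elements $(Y_i,Z_i)$, $1\le i\le r$, are independent, then*

$$\alpha\big(\sigma(Y_1,\dots,Y_r),\sigma(Z_1,\dots,Z_r)\big)\le\sum_{i=1}^r\alpha\big(\sigma(Y_i),\sigma(Z_i)\big).$$

**Proof of Lemma 2.** By induction, it is enough to take $r=2$. Let $U=u(Y_1,Y_2)$ and $V=v(Z_1,Z_2)$ be indicators, and let $\mathcal G=\sigma(Y_1,Z_1)$. Then

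$$\mathrm{Cov}(U,V)=\mathrm{Cov}\big(E[U\mid\mathcal G],E[V\mid\mathcal G]\big)+E\,\mathrm{Cov}(U,V\mid\mathcal G).$$

By independence, $E[U\mid\mathcal G]$ is a function of $Y_1$ and $E[V\mid\mathcal G]$ is a function of $Z_1$. So Lemma 1(i) bounds the first term in absolute value by $\alpha(\sigma(Y_1),\sigma(Z_1))$. Fixing $(Y_1,Z_1)$ bounds the second by $\alpha(\sigma(Y_2),\sigma(Z_2))$. □

**Lemma 3.** *Let $t\in\mathbb R$, $s>0$ and $\lambda=\log(2d)/s$. There is a smooth function $f$ on $\mathbb R^d$ such that*

$$I\{\|x\|\ge t+s\}\le f(x)\le I\{\|x\|>t-s\} \tag{2}$$

*and, with an absolute constant $C$,*

$$|D^jf(x)[u_1,\dots,u_j]|\le C\lambda^j\|u_1\|\cdots\|u_j\|,\qquad j=1,2,3. \tag{3}$$

**Proof of Lemma 3.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $f=\phi\circ Z$, where

$$Z(x)=\sum_{a=1}^d\big(e^{\lambda(x_a-t)}+e^{\lambda(-x_a-t)}\big).$$

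Since $e^{\lambda(\|x\|-t)}\le Z(x)\le2d\,e^{\lambda(\|x\|-t)}$ and $e^{\lambda s}=2d$, we have (2). Also $|D^jZ(x)[u_1,\dots,u_j]|\le\lambda^jZ(x)\|u_1\|\cdots\|u_j\|$, and the derivatives of $\phi$ vanish on $[2,\infty)$. The chain rule gives (3). □

## 4. Proofs

Theorem 3 will follow from three applications of a logarithmic law for uncorrelated sequences.

**Proposition 1.** *Let $\kappa,c,K>0$, and let $q\ge3$ with $q>6\kappa$. Let $\xi_k=(\xi_{k,1},\xi_{k,2},\dots)$, $k\ge1$, be a strictly stationary sequence such that*

*(a) $E\xi_{1,a}=0$ and $E|\xi_{1,a}|^q\le K$ for all $a$;*

*(b) $E\xi_{1,a}\xi_{1+l,b}=\gamma(l)I\{a=b\}$ for all $a,b$ and all $l\ge0$, for some function $\gamma$;*

*(c) for each $d$, the sequence $\{(\xi_{k,1},\dots,\xi_{k,d});k\ge1\}$ has $\alpha(m)\le Kde^{-cm}$ for all $m\ge1$.*

*Put $v=\gamma(0)+2\sum_{l\ge1}\gamma(l)$. If $\log d_n/\log n\to\kappa$, then*

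$$\lim_{n\to\infty}\frac1{\sqrt{n\log n}}\max_{a\le d_n}\Big|\sum_{k=1}^n\xi_{k,a}\Big|=\sqrt{2\kappa v}\quad a.s.$$

Below, $C$ denotes constants that do not depend on the sample size or the dimension. By Lemma 1(ii),

$$|\gamma(l)|\le Ce^{-cl/3}. \tag{4}$$

So the series defining $v$ converges absolutely, and $v=\lim_nn^{-1}E(\sum_{k\le n}\xi_{k,1})^2\ge0$.

Lemmas 4–6 assume the hypotheses of Proposition 1. In them, $N\to\infty$, and $d=d(N)$ is any sequence of integers with $\log d/\log N\to\kappa$. We keep only the first $d$ coordinates of $\xi_k$. Let $\eta_1,\eta_2,\dots$ be i.i.d. $N(0,v\mathbf I_d)$ vectors independent of $\{\xi_k\}$, and put

$$S_n=\xi_1+\dots+\xi_n,\qquad G_n=\eta_1+\dots+\eta_n,\qquad S_0=G_0=0.$$

Since $\|x\|^q\le\sum_a|x_a|^q$ and $q\ge3$,

$$E\|\xi_k\|^3+E\|\eta_k\|^3\le Cd^{3/q}. \tag{5}$$

Call a quantity *small* if it is $O(N^{-\delta})$ for some $\delta>0$. Set

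$$m=\lceil\log^2N\rceil,\qquad\lambda=\frac{\log(2d)}{\sqrt N},\qquad\theta=m\lambda d^{1/q},\qquad\beta=Kde^{-cm}.$$

Then $\beta$ decays faster than every power of $N$. Moreover $N\theta^3=N^{-1/2+3\kappa/q+o(1)}$, so $N\theta^3$ and $\theta$ are small because $q>6\kappa$.

**Lemma 4.** *Let $f$ be the function of Lemma 3 with $s=\sqrt N$. Then $Ef(S_n)-Ef(G_n)$ is small, uniformly in $n\le N$ and $t\in\mathbb R$.*

**Proof of Lemma 4.** The functions $f_k(x)=Ef(x+G_n-G_k)$, $0\le k\le n$, also satisfy (3), and

$$Ef(S_n)-Ef(G_n)=\sum_{k=1}^n\Delta_k,\qquad\Delta_k=E\big[f_k(S_{k-1}+\xi_k)-f_k(S_{k-1}+\eta_k)\big].$$

For $k\le2m$, (3) and (5) give $|\Delta_k|\le C\lambda d^{1/q}$. These terms contribute $O(\theta)$ in total.

Let $k>2m$. Write $S_{k-1}=Y+U$, where $Y=S_{k-2m}$ and $U=\sum_{l=1}^{2m-1}\xi_{k-l}$. Expand both terms of $\Delta_k$ to second order around $Y$. By (3) and (5), the remainders have expectation $O(\theta^3)$. The terms involving neither $\xi_k$ nor $\eta_k$ cancel, and those linear in $\eta_k$ have mean zero. With $H_a=\partial_af_k(Y)$ and $H_{ab}=\partial_a\partial_bf_k(Y)$, we obtain

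$$\Delta_k=\sum_aE[H_a\xi_{k,a}]+\sum_{a,b}E\Big[H_{ab}\Big(\frac12\xi_{k,a}\xi_{k,b}+\sum_{l=1}^{2m-1}\xi_{k-l,a}\xi_{k,b}\Big)\Big]-\frac v2\sum_aEH_{aa}+O(\theta^3). \tag{6}$$

The variables $H_a$ and $H_{ab}$ are bounded by $C$ and depend only on $\xi_1,\dots,\xi_{k-2m}$. Hence each product in (6) splits into two factors separated in time by at least $m$. Lemma 1(ii), with (a)–(c), gives

$$\begin{aligned}
E[H_a\cdot\xi_{k,a}]&=O(\beta^{1/3}),\\
E[H_{ab}\cdot(\xi_{k-l,a}\xi_{k,b})]&=\gamma(l)I\{a=b\}\,EH_{ab}+O(\beta^{1/3}),&&0\le l\le m,\\
E[(H_{ab}\xi_{k-l,a})\cdot\xi_{k,b}]&=O(\beta^{1/3}),&&m<l<2m.
\end{aligned}$$

The dot marks the split. The exponents are $(\infty,3/2)$ in the first two lines and $(3,3)$ in the third. Substituting into (6),

$$\Delta_k=\frac12\Big(\gamma(0)+2\sum_{l=1}^m\gamma(l)-v\Big)\sum_aEH_{aa}+O(md^2\beta^{1/3}+\theta^3).$$

By (4), the expression in the first parentheses is $O(\beta^{1/3})$. Summing over $k$,

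$$|Ef(S_n)-Ef(G_n)|\le C\big(\theta+N\theta^3+Nmd^2\beta^{1/3}\big),$$

which is small. □

Now put

$$w=\sqrt{N\log N},\qquad\mu_n=\sqrt{2vn\log d},\qquad R_n=\big|\,\|S_n\|-\mu_n\big|.$$

**Lemma 5.** *For each $\varepsilon>0$, $P(R_n>\varepsilon w)$ is small, uniformly in $0\le n\le N$.*

**Proof of Lemma 5.** For large $N$ we have $\sqrt N\le\varepsilon w/4$. Apply Lemma 4 and (2) with $t=\mu_n+\varepsilon w/2$ for the upper tail, and with $t=\mu_n-\varepsilon w/2$ for the lower tail. Up to a small error, this bounds $P(R_n>\varepsilon w)$ by

$$P\big(\big|\,\|G_n\|-\mu_n\big|>\varepsilon w/4\big). \tag{7}$$

The variable $\|G_n\|$ has the law of $\sqrt{vn}\,M$, where $M=\max_{a\le d}|g_a|$ and the $g_a$ are independent standard normal variables. For fixed $u>0$ we have $P(|g_1|>u\sqrt{2\log d})=d^{-u^2+o(1)}$. Therefore

$$\begin{aligned}
P\big(M>u\sqrt{2\log d}\big)&\le d^{1-u^2+o(1)},&&u>1,\\
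P\big(M\le u\sqrt{2\log d}\big)&\le\exp\big(-d^{1-u^2+o(1)}\big),&&0<u<1.
\end{aligned}$$

Both bounds are small. Since $\mu_n\le Cw$, taking $u$ close enough to $1$ on each side shows that (7) is small. □

**Lemma 6.** *For each $\varepsilon>0$, $P(\max_{n\le N}R_n>5\varepsilon w)$ is small.*

**Proof of Lemma 6.** Let $h=\lceil N/\log N\rceil$, and let $T$ consist of $N$ and the positive multiples of $h$ below $N$. Then $|T|\le1+\log N$. For $k\le N$, let $k'$ be the least element of $T$ with $k'\ge k$. For large $N$,

$$0\le\mu_{k'}-\mu_k\le\mu_h\le\varepsilon w .$$

Let $A_k$ be the event that $k$ is the first index with $R_k>5\varepsilon w$, and let

$$B_k=\Big\{\Big\|\sum_{k+m\le j\le k'}\xi_j\Big\|\le2\varepsilon w\Big\}.$$

By stationarity, the sum in $B_k$ has the law of $S_n$ for some $0\le n\le h$. As $\mu_n\le\varepsilon w$, Lemma 5 gives $P(B_k)\ge1/2$ for all $k\le N$ once $N$ is large. The event $A_k$ depends on times up to $k$, and $B_k$ on times from $k+m$ on. Hence (c) gives

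$$P(A_k\cap B_k)\ge\tfrac12P(A_k)-\beta .$$

If $A_k\cap B_k$ occurs and $m\max_{j\le N}\|\xi_j\|\le\varepsilon w$, then $\|S_{k'}-S_k\|\le3\varepsilon w$, and so $R_{k'}\ge R_k-4\varepsilon w>\varepsilon w$. The events $A_k$ are disjoint, so summing over $k\le N$ yields

$$\tfrac12P\Big(\max_{n\le N}R_n>5\varepsilon w\Big)\le N\beta+\sum_{n\in T}P(R_n>\varepsilon w)+NP\big(m\|\xi_1\|>\varepsilon w\big).$$

The first term is small, and so is the second by Lemma 5. By Markov's inequality and (5), the third is $O(Nm^3d^{3/q}/w^3)=O(N\theta^3)$, which is small too. □

**Proof of Proposition 1.** Let $d^-(N)$ and $d^+(N)$ be the minimum and the maximum of $d_n$ over $N/2<n\le N$. Both satisfy $\log d^\pm/\log N\to\kappa$. Small quantities are summable along $N=2^r$. So Lemma 6 and the Borel–Cantelli lemma show that, almost surely along this sequence,

$$\max_{a\le d^\pm(N)}\Big|\sum_{k=1}^n\xi_{k,a}\Big|=\sqrt{2vn\log d^\pm(N)}+o(w)=\big(\sqrt{2\kappa v}+o(1)\big)\sqrt{n\log n},$$

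uniformly in $N/2<n\le N$. The maximum over $a\le d_n$ lies between these two maxima. □

**Proof of Theorem 3.** We apply Proposition 1 to the following three arrays.

| coordinates of $\xi_k$ | $d_n$ | $\kappa$ | moment order |
|---|---|---|---|
| $X_{k,i}$ | $p_n$ | $\tau$ | $q$ |
| $X_{k,i}^2-1$ | $p_n$ | $\tau$ | $q/2$ |
| $X_{k,i}X_{k,j}$, $i<j$ | $\binom{p_n}2$ | $2\tau$ | $q$ |

The pairs are listed as $(1,2),(1,3),(2,3),(1,4),\dots$, so that the first $\binom p2$ are those with $j\le p$.

In each case the moment order is at least $3$ and exceeds $6\kappa$. Stationarity and (a) follow from Assumptions 1 and 2; note that $E|X_{k,i}X_{k,j}|^q=(E|X_{1,1}|^q)^2$. The first $d$ coordinates involve at most $2d$ columns, so Lemma 2 gives (c).

Condition (b) is clear for the first two arrays. For the third, if $(i,j)\ne(i',j')$, then some column occurs exactly once in $X_{1,i}X_{1,j}X_{1+l,i'}X_{1+l,j'}$, and this product has mean zero. If the pairs coincide, its mean is $\gamma(l)=(EX_{1,1}X_{1+l,1})^2$. Thus $v=\sigma^2$ for the third array, and $\sigma^2$ has the stated form.

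Proposition 1 now gives, almost surely,

$$\max_{i\le p_n}|\bar X^{(i)}|=O\Big(\sqrt{\frac{\log n}n}\Big),\qquad\max_{i\le p_n}\Big|\frac1n\sum_{k=1}^nX_{k,i}^2-1\Big|\to0, \tag{8}$$

and

$$W_n:=\max_{i<j\le p_n}\Big|\sum_{k=1}^nX_{k,i}X_{k,j}\Big|=(2\sigma+o(1))\sqrt{n\log p_n}, \tag{9}$$

where we used $\log p_n\sim\tau\log n$. Finally,

$$n\rho_{ij}=\frac{\sum_{k=1}^nX_{k,i}X_{k,j}-n\bar X^{(i)}\bar X^{(j)}}{s_is_j},\qquad s_i^2=\frac1n\sum_{k=1}^nX_{k,i}^2-(\bar X^{(i)})^2 .$$

By (8), $s_i\to1$ and $n\bar X^{(i)}\bar X^{(j)}=O(\log n)$, uniformly in $i,j\le p_n$. Hence $nL_n=(1+o(1))\big(W_n+O(\log n)\big)$ a.s., and (1) follows from (9). □

## 5. Examples

**Example 1.** Let the columns be independent stationary Gaussian AR(1) sequences with mean zero and $EX_{1,1}X_{1+l,1}=r^l$, where $|r|<1$. The maximal correlation between past and future at distance $m$ is $|r|^m$ (see [14]), so $\alpha(m)\le|r|^m$. If $\log p_n/\log n\to\tau\in(0,\infty)$, Theorem 3 gives

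$$\sqrt{\frac n{\log p_n}}\,L_n\to2\sqrt{\frac{1+r^2}{1-r^2}}\quad a.s.$$

**Example 2.** In compressed sensing one uses the coherence $\tilde L_n$, defined like $L_n$ but without subtracting the sample means. The mutual incoherence condition $(2k-1)\tilde L_n<1$ is a standard criterion for the recovery of $k$-sparse signals; see [3]. Under the hypotheses of Theorem 3, (8) and (9) show that $\tilde L_n$ also satisfies (1). Thus, for each fixed $\varepsilon\in(0,1)$, almost surely for all large $n$ the condition holds for every

$$k\le\frac{1-\varepsilon}{4\sigma}\sqrt{\frac n{\log p_n}} .$$
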